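# Sharp discretization rates for smooth closed surfaces represented as Sobolev currents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coulaud and Richard represent surfaces by random linear forms on a reproducing kernel space and give conditions under which the meshing error tends to zero. We determine how fast it can do so when the space is $H^s$ with $s>5/2$, the surface is smooth and closed, and triangles may intersect. In their norm, the least error of a random mesh with $M$ faces has exact order $M^{-(s-1/2)}$. This order is also optimal for deterministic meshes with real weights. It is the square of a lower bound obeyed by every sum of $M$ Dirac currents. For unweighted deterministic meshes of bounded area, the optimal exponent lies between $(2s-1)/3$ and $(2s+1)/3$. On compact families of smooth closed surfaces, the average of $K$ optimally chosen meshes estimates the template at the worst-case rate $K^{-1/2}+M^{-(s-1/2)}$.

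**Keywords and phrases:** surface statistics, mathematical currents, random meshes, ridge functions, lower bounds, template estimation.

## 1. Introduction

In Computational Anatomy, a surface is often identified with its current, the linear form giving the flux of test vector fields through it [14]. Currents can be added, so a population of surfaces has a mean, called the template. Coulaud and Richard [5] placed this idea in a probabilistic framework. Their model includes the error made when a surface is replaced by a union of triangles. They show that this error vanishes as meshes are refined, and deduce that an empirical mean estimates the template consistently. They do not determine how small the error can be for a mesh of given size.

Earlier work studies two main kinds of approximation. The first uses inscribed polyhedra. A convex polyhedron with $M$ faces inscribed in a sphere misses a volume of order at least $M^{-1}$ [7], and the linear test field detects this defect. The second kind gives up meshes and uses sums of $M$ Dirac currents, selected by matching pursuit [6] or by Nyström sampling [11]. Its accuracy improves with the smoothness of the kernel. For $H^s$, however, a classical argument shows that its error is at least of order $M^{-(2s-1)/4}$. Sobolev norms of currents are also studied in [2], where the test space is discretized by finite elements.

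In this paper, we show that flat triangles can do much better than both. We consider smooth closed surfaces and $s>5/2$, the range in which $H^s$ consists of $C^1$ functions, as required in [5]. Triangles may cross and overlap. We prove that the optimal error in the norm of [5] has order $M^{-(s-1/2)}$. In other words, a surface has about $\delta^{-2}$ cells of diameter $\delta$, yet about $\delta^{-1}$ triangles resolve it at that scale. The optimal meshes we build have large area. We therefore also study meshes of bounded area. Their optimal exponent is $2s/3+O(1)$, and they still outperform all Dirac sums.

Several ingredients are borrowed. The decomposition of a curved singularity into flat pieces under parabolic scaling comes from the theory of Fourier integral operators [12] and from curvelets [4]. Expansions in ridge functions are standard in tomography [9]. Lower bounds by disjoint bumps, and the gain of half an order by randomization, go back to numerical integration [1, 8]. Our main step is to turn the smooth flat pieces into polytopes without losing the rate, although the indicator of a polytope has no vanishing moment. To our knowledge, the resulting rates for triangles are new.

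Section 2 describes the setting and establishes the discretization rates. Section 3 applies them to template estimation. Supporting propositions are proved in the Appendix.

## 2. Surface discretization

### 2.1. Representations of surfaces and meshes

Let $\mathcal D\subset\mathbb R^3$ be a closed cube, $s>5/2$, and $V=H^s(\mathcal D)^3$. Let $\mathcal S$ be a closed $C^\infty$ surface in the interior of $\mathcal D$, bounding an open set $\Omega$. Its representative in $V^*$ is
$$S(w)=\int_{\mathcal S}w\cdot\mathbf n\,d\sigma=\int_\Omega\operatorname{div}w .$$

A *mesh* $F$ is a finite list of oriented triangles in $\mathcal D$, which may intersect or repeat. It acts on $V$ by the sum of the fluxes through its faces. We write $\#F$ for the number of faces and $\mathcal A(F)$ for the sum of their areas. A mesh is *closed* if it is a sum of boundaries of convex polytopes, each oriented inward or outward. In a *weighted mesh*, each flux is multiplied by a real coefficient. A sum of $M$ *Dirac currents* is a form $w\mapsto\sum_{i\le M}a_i\cdot w(X_i)$.

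As in [5], a random linear form $T$ is measured by
$$\|T\|_{V^*_{\mathcal E}}=\sup_{\|w\|_V\le1}\big(\mathbb E[T(w)^2]\big)^{1/2}.$$
This norm dominates $\|\mathbb E T\|_{V^*}$, and equals $\|T\|_{V^*}$ if $T$ is deterministic. The precision $\rho$ of [5] is the largest area of a face. Subdivision lowers $\rho$ without changing the current, so we index rates by the number of faces.

We fix an integer $r>s$. Constants $c,C>0$ may depend on $\mathcal S,\mathcal D,s,r$. A bound with constant $C_n$ holds for every $n$. We use the trace theorem, interpolation between Sobolev spaces on a cube, and the Bramble–Hilbert lemma [3, 10].

### 2.2. Rounding of ridge functions

Let $\mathbb I^d=[0,1]^d$ with $d\in\{2,3\}$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing and $\|\cdot\|_{-\tau}$ for the dual norm of $H^\tau(\mathbb I^d)$. A *polyhedral function of size $m$* is a sum of at most $m$ terms $\pm1_P$, where each $P\subset\mathbb I^d$ is a convex polytope with at most eight facets. It is *weighted* if real coefficients are allowed.

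**Proposition 1.** *Let $I'$ be an interval of length at most $1$, and let $b\in C^1(\overline{I'})$ satisfy $\|b\|_\infty+\|b'\|_\infty\le\alpha\le\Lambda$. There is a random sum $B$ of at most $C$ signed indicators of subintervals of $I'$ such that:*

1. *$\mathbb EB=b$, and $B-b$ is surely orthogonal to polynomials of degree at most $r+1$;*
2. *the expected total length of the subintervals and $\mathbb E\|B-b\|_{L^2}^2$ are at most $C\alpha|I'|$.*

*There is also a real step function $\bar B$ with $r+2$ steps, the same orthogonality property, and $\|\bar B-b\|_\infty\le C\alpha|I'|$. Here $C$ depends only on $r$ and $\Lambda$.*

Let $L(X)=\xi\cdot X+\text{const}$, with $|\xi_i|\ge1/2$ for all $i$. For $\varphi\in L^2(\mathbb I^d)$, let $\Phi$ be the density of the image of $\varphi\,dX$ under $L$. Derivatives of $\Phi$ are taken between consecutive values of $L$ at the vertices of $\mathbb I^d$.

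**Proposition 2.** *For integers $0\le p\le r$, one has $\|\Phi^{(p)}\|_{L^2}\le C\|\varphi\|_{H^p}$, uniformly in $L$. If $\varphi$ is a polynomial of degree less than $r$, then $\Phi$ is a polynomial of degree at most $r+1$ between consecutive vertex values.*

A *ridge atom of amplitude $\alpha$* is a function $(b1_I)\circ L$ on $\mathbb I^d$, where $I$ is a unit interval and $\|b\|_\infty+\|b'\|_\infty\le\alpha$ on $I$. To *round it with $m$ steps*, divide $I$ into $m$ equal intervals and cut these further at the vertex values. Apply Proposition 1 independently on each piece, and call the sum $B$. Then $B\circ L$ is a polyhedral function of size $Cm$ whose mean is the atom.

Let $R\varphi$ be $\Phi|_I$ minus its orthogonal projection on the piecewise polynomials of degree at most $r+1$ for this partition. The rounding error $e=(B-b1_I)\circ L$ satisfies
$$\langle e,\varphi\rangle=\int_I(B-b)\,R\varphi,\qquad \|R\varphi\|_{L^2(I)}\le Cm^{-p}\|\Phi^{(p)}\|_{L^2(I)}\quad(p\in\{0,r\}).\tag{1}$$
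The pieces are independent, centered and of length at most $1/m$. Hence
$$\mathbb E\langle e,\varphi\rangle^2\le\frac{C\alpha}{m}\|R\varphi\|_{L^2(I)}^2,\qquad \mathbb E\|B-b\|_{L^2(I)}^2\le C\alpha.\tag{2}$$
Using $\bar B$ instead gives a *weighted rounding*. It also satisfies (1), and $\|\bar B-b\|_{L^2(I)}\le C\alpha/m$.

**Proposition 3.** *Let $g$ range over a bounded subset of $C^\infty([-1,2]^d)$, and let $m\ge1$. There is a random polyhedral function $G$ of size $Cm$ whose mean $g_m$ satisfies $|g-g_m|\le Cm^{-2r}$ on $\mathbb I^d$ and, for $0\le\tau\le r$,*
$$\mathbb E\langle G-g_m,\varphi\rangle^2\le Cm^{-2\tau-1}\|\varphi\|_{H^\tau}^2,\qquad \mathbb E\|G-g_m\|_{-\tau}^2\le Cm^{-2\tau}.$$
*Moreover, $G-g_m$ is orthogonal to polynomials of degree less than $r$, and the expected total volume of the polytopes of $G$ is at most $C$. There is also a weighted polyhedral function $\bar G$ of size $Cm$ with $\|\bar G-g\|_{-\tau}\le Cm^{-\tau-1}$.*

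### 2.3. Optimal rate of discretization errors

**Theorem 1** (Optimal discretization error)**.** *In the setting of Section 2.1, the following hold for every integer $M\ge1$.*

*(a) Every random mesh with $\mathbb E[\#F]\le M$ satisfies*
$$\|F-S\|_{V^*_{\mathcal E}}\ge\|\mathbb EF-S\|_{V^*}\ge cM^{-(s-1/2)}.$$
*Every weighted mesh with at most $M$ faces is at distance at least $cM^{-(s-1/2)}$ from $S$ in $V^*$. Every sum of $M$ Dirac currents is at distance at least $cM^{-(s-1/2)/2}$.*

*(b) There is a random closed mesh, with surely at most $M$ faces, such that*
$$\|F-S\|_{V^*_{\mathcal E}}\le CM^{-(s-1/2)},\qquad \mathbb E\|F-S\|_{V^*}^2\le CM^{-2(s-1)}.$$

*(c) There is a weighted mesh with at most $M$ faces and $\|F-S\|_{V^*}\le CM^{-(s-1/2)}$.*

*Proof of (a).* A point of $\mathcal S$ farthest from the origin is elliptic. Near it, choose orthonormal coordinates $(x,z)\in\mathbb R^2\times\mathbb R$ with $e_3$ the outer normal. There are a square $U$, numbers $h_0,\kappa>0$ and a function $f$ with
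$$|\nabla f|\le1/4,\qquad \nabla^2f\le-\kappa\,\mathrm{Id}\quad\text{on }U,$$
such that $\{x\in U,\ |z-f(x)|\le h_0\}$ lies in $\mathcal D$ and meets $\mathcal S$ exactly in the graph of $f$. We use the following fact, proved in the Appendix.

**Proposition 4.** *Let $h>0$. For any plane, the set of $x\in U$ such that $(x,f(x))$ lies within distance $h$ of it has area at most $Ch$. For any line, its points with $x\in U$ and $|z-f(x)|\le h$ project into two segments of $U$ of length at most $C\sqrt h$.*

Divide $U$ into squares $Q$ of small side $\delta$ and center $x_Q$, and put $X_Q=(x_Q,f(x_Q))$. Let $\beta\ge0$ be smooth, equal to $1$ on the ball of radius $1/4$, and supported in the open ball of radius $1/2$. The fields $w_Q(X)=\beta((X-X_Q)/\delta)e_3$ have disjoint supports, and $S(w_Q)\ge c\delta^2$. By scaling for integer orders and then interpolation,
$$\Big\|\sum_Qc_Qw_Q\Big\|_V\le C\delta^{1/2-s}\qquad\text{whenever }|c_Q|\le1.\tag{3}$$

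If a plane meets the support of $w_Q$, the whole graph over $Q$ is within $2\delta$ of it. By Proposition 4, a plane thus meets at most $C/\delta$ supports. The flux of $w=\sum_Qw_Q$ through any triangle is therefore at most $C\delta$, while $S(w)\ge c$. Taking $\delta$ to be a small multiple of $1/M$ gives $(S-\mathbb EF)(w)\ge c/2$, and (3) yields the first claim.

For a weighted mesh, take the same $\delta$ and sum only those $w_Q$ whose support meets no face. At least half of them remain, and $F$ vanishes on their sum. For Dirac currents, do the same with $\delta$ a small multiple of $M^{-1/2}$. □

*Proof of (b) and (c).* Put $t=s-1$. For small $M$ the empty mesh suffices. It is thus enough to construct, for each $J\ge1$, meshes with at most $C4^J$ faces that satisfy the bounds with $4^J$ in place of $M$.

**Step 1: localization.** Cover $\overline\Omega$ by the interiors of finitely many small, possibly rotated, cubes in $\mathcal D$. We require each cube either to lie in $\Omega$, or to be mapped by a similarity onto $\mathbb I^3$ so that $\Omega$ becomes $\{z<f(x)\}$. Here $f:\mathbb R^2\to[1/3,2/3]$ is smooth with bounded derivatives. A partition of unity writes $1_\Omega$ as a finite sum of smooth functions and of functions
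$$u(x,z)=\chi(x,z)1_{\{z<f(x)\}},\qquad \chi\in C_c^\infty((0,1)^3).$$

A polyhedral function $G$ of size $m$ defines a closed mesh with at most $Cm$ faces by $F(w)=\langle G,\operatorname{div}w\rangle$. Since $\operatorname{div}$ maps $V$ continuously into $H^t$, it suffices to approximate each term by polyhedral functions, tested against $H^t(\mathbb I^3)$. Proposition 3, with $m=4^J$ and $\tau=t$, handles the smooth terms. We turn to $u$.

**Step 2: ridge expansion.** The Fourier transform of $u$ in $z$ is $e^{-\mathrm i\zeta f(x)}a(x,\zeta)$, where
$$a(x,\zeta)=\int_{-\infty}^0\chi(x,f(x)+z)e^{-\mathrm i\zeta z}dz .$$
Integration by parts bounds $\partial_\zeta^pa$, and each of its $x$-derivatives, by a multiple of $(1+|\zeta|)^{-1-p}$.

Let $\theta$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Then $\omega(\zeta)=\theta(\zeta)-\theta(4\zeta)$ is supported in $1/4\le|\zeta|\le2$. Applying the multipliers $\theta(\zeta)$ and $\omega(4^{-j}\zeta)$ gives $u=u_0+\sum_{j\ge1}u_j$ in $L^2$. The function $u_0$ is smooth, so Proposition 3 handles it too.

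Fix $j\ge1$, put $\lambda=4^j$, and divide $\mathbb I^2$ into the $\lambda$ squares $Q=x_Q+2^{-j}\mathbb I^2$. Given $Q$, let $y=2^j(x-x_Q)$, and let $k_Q\in(\mathbb Z+\frac12)^2$ be a point nearest to $2^j\nabla f(x_Q)$. For $k\in\mathbb Z^2$, set
$$L_k(y,z)=\lambda(z-f(x_Q))-(k_Q+k)\cdot y .$$
All coefficients of $L_k$ have modulus at least $1/2$. Moreover,
$$\lambda(z-f(x))=L_0(y,z)-q(y),\qquad q(y)=\lambda(f(x)-f(x_Q))-k_Q\cdot y .\tag{4}$$
By Taylor's formula, $q$ and its derivatives are bounded on $[-1,2]^2$, uniformly in $j$ and $Q$.

Take $\eta\in C_c^\infty((-1,2)^2)$ equal to $1$ on $\mathbb I^2$, and define
$$A(y,\zeta)=\eta(y)\,\omega(\zeta)\,\lambda a(x,\lambda\zeta)\,e^{-\mathrm i\zeta q(y)}.$$
All derivatives of $A$ are bounded uniformly in $j$ and $Q$. For $x\in Q$ we have $u_j=(2\pi)^{-1}\int A(y,\zeta)e^{\mathrm i\zeta L_0}d\zeta$.

We expand $A(\cdot,\zeta)$ in a Fourier series of period $2\pi/|\zeta|$. This period exceeds $3$, so for $y\in\mathbb I^2$,
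$$A(y,\zeta)=\sum_{k\in\mathbb Z^2}c_k(\zeta)e^{-\mathrm i\zeta k\cdot y},\qquad c_k(\zeta)=\Big(\frac{\zeta}{2\pi}\Big)^2\int A(y',\zeta)e^{\mathrm i\zeta k\cdot y'}dy'.$$
Since $|\zeta|\ge1/4$, integration by parts in $y'$ shows that $c_k$ and its derivatives decay faster than any power of $|k|$. Let $H_k$ be the inverse Fourier transform of $(\mathrm i\zeta)^{-r}c_k$. It is real, because $c_k(-\zeta)=\overline{c_k(\zeta)}$. We obtain, on $Q\times\mathbb R$,
$$u_j=\sum_kH_k^{(r)}\circ L_k,\qquad |H_k^{(p)}(v)|\le C_n(1+|k|+|v|)^{-n}\quad(p\le r+1).\tag{5}$$
We also record a consequence of (4):
$$\lambda|z-f(x)|\le C(1+|k|+|L_k(y,z)|)\qquad(x\in Q).\tag{6}$$

**Step 3: truncation.** For $j\le J$, put $T_j=2^{(J-j)/2}$. Let $b_k=(\theta(\cdot/T_j)H_k)^{(r)}$ if $|k|\le T_j$, and $b_k=0$ otherwise. For $j>J$, put $T_j=1$ and $b_k=0$. Define $\tilde u_j=\sum_kb_k\circ L_k$ on each column $Q\times[0,1]$.

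Then $u_j-\tilde u_j=\lambda^{-r}\partial_z^rY$, where $Y$ is the sum of the discarded parts of the $H_k\circ L_k$. These parts vanish unless $1+|k|+|L_k|\ge T_j$. By (5) and (6),
$$|\lambda^{-p}\partial_z^pY|\le C_n\big(T_j+\lambda|z-f(x)|\big)^{-n}\qquad(0\le p\le r).$$
So $\lambda^{-p}\partial_z^pY$ has $L^2(\mathbb I^3)$ norm at most $C_nT_j^{-n}\lambda^{-1/2}$. At $z=0$ and $z=1$, it is at most $C_nT_j^{-n}\lambda^{-r-1}$.

Integrating by parts $p$ times in $z$ gives $\|u_j-\tilde u_j\|_{-p}\le C_nT_j^{-n}\lambda^{-p-1/2}$ for $p\in\{0,r\}$. By interpolation this holds for $p=t$. With $n>4t+2$, we get
$$\sum_{j\ge1}\|u_j-\tilde u_j\|_{-t}\le C4^{-J(t+1/2)}.\tag{7}$$

**Step 4: rounding.** For $j\le J$, cut each $b_k$ along the intervals $I=[l,l+1)$, $l\in\mathbb Z$. In the variables $(y,z)\in\mathbb I^3$, this writes $\tilde u_j$ on each column as a sum of ridge atoms indexed by $\nu=(k,l)$. Put $[\nu]=1+|k|+|l|$. The amplitudes are at most some $\alpha_\nu\le C_n[\nu]^{-n}$, and at most $CT_j^3$ indices occur.

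Fix $j$ and $\nu$, and round the corresponding atom in every column with $m$ steps. For a test function $\varphi$, put $\varphi_Q(y,z)=\varphi(x,z)$. Then $dx=\lambda^{-1}dy$ and $\|\varphi_Q\|_{H^p}\le\lambda^{1/2}\|\varphi\|_{H^p(Q\times[0,1])}$. We claim that the density $\Phi$ associated with $\varphi_Q$ and $L_k$ satisfies
$$\|\Phi^{(p)}\|_{L^2(I)}\le C[\nu]^{r+1}\lambda^{-p-1/2}\|\varphi_Q\|_{H^p}\qquad(p\in\{0,r\}).\tag{8}$$
If $[\nu]\le c\lambda$ with $c$ small, (6) shows that the slab $\{y\in\mathbb I^2,\ L_k\in I\}$ lies in $\mathbb I^3$. In that case, for $v\in I$,
$$\Phi(v)=\lambda^{-1}\int_{\mathbb I^2}\varphi_Q\big(y,\ f(x_Q)+\lambda^{-1}(v+(k_Q+k)\cdot y)\big)\,dy .$$
Differentiation and the Cauchy–Schwarz inequality give (8). If $[\nu]>c\lambda$, then (8) follows from Proposition 2.

Combining (1) and (8), and summing over columns, gives
$$\Big(\sum_Q\|\lambda^{-1}R\varphi_Q\|_{L^2(I)}^2\Big)^{1/2}\le C[\nu]^{r+1}\lambda^{-1}(m\lambda)^{-p}\|\varphi\|_{H^p(\mathbb I^3)}\tag{9}$$
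for $p\in\{0,r\}$. The map $\varphi\mapsto(R\varphi_Q)_Q$ is linear, so (9) holds for $p=t$ by interpolation.

For (b), perform all roundings independently, with
$$m=m_{j,\nu}=\big\lceil4^{J-j}\,2^{-j/(2t+1)}\,[\nu]^{-4}\big\rceil .$$
Since $4^jT_j^3=4^J2^{-(J-j)/2}$, the total size is at most
$$C\sum_{j\le J}\big(4^J2^{-j/(2t+1)}+4^jT_j^3\big)\le C4^J.$$
Let $e_{j,\nu}$ be the sum of the rounding errors over the columns. By (2) and (9), for $\|\varphi\|_{H^t}\le1$,
$$\mathbb E\langle e_{j,\nu},\varphi\rangle^2\le C\alpha_\nu[\nu]^{2r+2}\lambda^{-1}(m\lambda)^{-2t-1}\le C[\nu]^{-8}2^{-j}4^{-J(2t+1)}.$$
Similarly, (1), the Cauchy–Schwarz inequality over the $\lambda$ columns, and the second bound in (2) give
$$\mathbb E\|e_{j,\nu}\|_{-t}^2\le C\alpha_\nu[\nu]^{2r+2}\lambda^{-1}(m\lambda)^{-2t}\le C[\nu]^{-8}2^{-j}4^{-2Jt}.$$
The square roots of both bounds are summable over $j$ and $\nu\in\mathbb Z^3$. Together with (7), this proves (b), because $t+1/2=s-1/2$.

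For (c), use weighted roundings with $m=\lceil4^{\gamma(J-j)}[\nu]^{-4}\rceil$, where $\frac{2t+1}{2t+2}<\gamma<1$. The total size is again at most $C4^J$. By (1) and (9),
$$\|e_{j,\nu}\|_{-t}\le C\alpha_\nu[\nu]^{r+1}\lambda^{-t-1/2}m^{-t-1}\le C[\nu]^{-4}4^{-J(t+1/2)}4^{-(J-j)(\gamma(t+1)-t-1/2)}.$$
Summing and adding (7) proves (c). □

### 2.4. Meshes of bounded area

The assumptions of [5] keep the expected area of the meshes bounded. We now examine the effect of this constraint. Meshes in this subsection are unweighted and need not be closed.

**Theorem 2** (Discretization under an area constraint)**.** *In the setting of Section 2.1, let $M\ge1$.*

*(a) For every $A>0$ there is $c_A>0$, independent of $M$, such that every mesh with $\#F\le M$ and $\mathcal A(F)\le A$ satisfies*
$$\|F-S\|_{V^*}\ge c_AM^{-(2s+1)/3}.$$
*Every random mesh obeying these two constraints in expectation satisfies $\|F-S\|_{V^*_{\mathcal E}}\ge c_AM^{-(2s+3)/3}$.*

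*(b) There is a mesh with at most $M$ faces, each of area at most $C/M$, such that $\|F-S\|_{V^*}\le CM^{-(2s-1)/3}$.*

In particular, when $s>9/2$, meshes of bounded expected area cannot reach the rate of Theorem 1.

*Proof of (a).* We use the patch $U$ and the squares $Q$ from the proof of Theorem 1(a). Fix an integer $n>64A/(\pi|U|)$. Over each $Q$, consider the open column $\{|z-f(x_Q)|<n\delta\}$, made of $2n$ cubes of side $\delta$. The *core* of such a cube is the closed concentric cube of side $\delta/2$.

In a column, $|z-f(x)|\le(n+1)\delta$. By Proposition 4, an edge of $F$ meets at most $C\sqrt{n/\delta}$ of the $|U|\delta^{-2}$ columns. Take $\delta$ to be a small multiple of $M^{-2/3}$, depending on $A$. Then at most a quarter of the columns meet an edge. At most a quarter contain an area of $F$ larger than $4A\delta^2/|U|$. We call the remaining columns *good*.

A face that meets a good column coincides there with its whole plane. If it meets a core, it contains a disc of radius $\delta/4$ inside the corresponding cube. So fewer than $n$ cores are met. Hence a good column has an unmet core in its lower half and another in its upper half.

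Put $v=(z-f(x_Q))/\delta$. For each of the $n^2$ pairs $i$ of a lower and an upper core, choose $g_i\in C_c^\infty(-n,n)$ with $g_i(v)=v$ between the two cores and $g_i=0$ beyond them. Let $\psi\ge0$ be a nonzero smooth function supported in $(-1/4,1/4)^2$, and set
$$w_{Q,i}=-(\Delta\psi)\big((x-x_Q)/\delta\big)\,g_i(v)\,e_3 .$$
Since $|\nabla f|\le1/4$, the surface passes between the two cores. Therefore
$$S(w_{Q,i})=-\delta\int\psi\big((x-x_Q)/\delta\big)\Delta f(x)\,dx\ge c\delta^3.$$

Suppose the column is good and $i$ is a pair of unmet cores. Vertical faces carry no flux of $w_{Q,i}$. For any other face meeting the column, the heights of its plane over the central half-square of $Q$ form an interval avoiding the heights of both cores. On that interval $g_i$ is affine. Since $\Delta\psi$ is orthogonal to affine functions, $F(w_{Q,i})=0$.

Sum one such field over each good column. The sum $w$ satisfies $(S-F)(w)\ge c\delta$. As in (3), $\|w\|_V\le C_A\delta^{1/2-s}$. The error is thus at least $c_A\delta^{s+1/2}$, which is the first claim.

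A random mesh has at most $4M$ faces and area at most $4A$ with probability at least $1/2$. Use these values in the construction. Let $w=\sum_Q\sigma_Qw_{Q,i_Q}$, with uniform signs $\sigma_Q$ and uniform pairs $i_Q$, all independent of each other and of $F$. On the above event, the conditional mean of $(S-F)(w)^2$ is at least $cn^{-2}\delta^{-2}\delta^6$. Hence some fixed $w$ has $\mathbb E[(S-F)(w)^2]\ge c_A\delta^4$. Dividing by $\|w\|_V^2$ gives the second claim. □

*Proof of (b).* By the localization of Step 1, it suffices to approximate
$$w\mapsto\int_{\mathbb I^2}\chi(x,f(x))\,w(x,f(x))\cdot(-\nabla f(x),1)\,dx .$$
Let $m$ be large and $\delta=1/m$. Divide $\mathbb I^2$ into squares $Q=x_Q+\delta\mathbb I^2$, and put $y=(x-x_Q)/\delta$. Set $a_0=\nabla f(x_Q)$, $a_i=a_0+\delta e_i$ for $i=1,2$, and $\mathbf n_i=(-a_i,1)$. For $0\le l<r$, define
$$L_{i,l}(x)=f(x_Q)+a_i\cdot(x-x_Q)+l\delta^2 .$$
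We can write $(-\nabla f,1)=\sum_{i=0}^2\gamma_i(y)\mathbf n_i$. The functions $\gamma_i$ and $(f-L_{i,0})/\delta^2$ are bounded in $C^\infty([-1,2]^2)$ as functions of $y$.

In the term with $\mathbf n_i$, replace $w(x,f(x))$ by its Lagrange interpolant in $z$ at the nodes $L_{i,l}(x)$, $0\le l<r$. For $p\in\{1,r\}$, the Bramble–Hilbert lemma bounds the pointwise error by $C\delta^{2p-1}\|\partial_z^pw(x,\cdot)\|_{L^2(0,1)}$. The total error is therefore at most $C\delta^{2p-1}\|w\|_{H^p}$. What remains is a sum, over $Q$, $i$ and $l$, of terms
$$\int_Qg(y)\,w(x,L_{i,l}(x))\cdot\mathbf n_i\,dx,$$
where $g$ ranges over a bounded subset of $C^\infty([-1,2]^2)$.

Apply Proposition 3 with $d=2$ to each $g$. By Markov's inequality, some realization $G$ has polygons of total area at most $C$ and satisfies $\|G-g_m\|_{-(p-1/2)}\le Cm^{-(p-1/2)}$ for both $p=1$ and $p=r$. Replacing $g$ by $G$ turns the term into a mesh in the plane $z=L_{i,l}(x)$, with at most $Cm$ faces and area at most $C\delta^2$.

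The differences $g-g_m$ contribute at most $Cm^{-2r}\|w\|_{H^1}$ in total. For $G-g_m$, put $\varphi(y,v)=w(x,L_{i,l}(x)+\delta v)\cdot\mathbf n_i$ on $\mathbb I^3$. Orthogonality to polynomials, the trace theorem and the Bramble–Hilbert lemma give
$$\delta^2|\langle G-g_m,\varphi(\cdot,0)\rangle|\le C\delta^{p+3/2}\|\nabla^p\varphi\|_{L^2}\le C\delta^{2p}\|w\|_{H^p(Q\times[0,1])}.$$
The sum over the $\delta^{-2}$ squares is at most $C\delta^{2p-1}\|w\|_{H^p}$.

Interpolating between $p=1$ and $p=r$ bounds the whole error in $V^*$ by $Cm^{-(2s-1)}$. The mesh has at most $Cm^3$ faces and bounded area. Subdividing its faces to area at most $m^{-3}$ adds at most $Cm^3$ faces. We conclude by taking $m$ of order $M^{1/3}$, or the empty mesh if $M$ is small. □

## 3. Template estimation

Let $\mathcal C$ be a set of embeddings of a fixed closed connected surface into the interior of $\mathcal D$. Assume that $\mathcal C$ is compact in the $C^\infty$ topology and has at least two different images. A *population* is a probability $P$ on $\mathcal C$, and its template is $\mu=\mathbb E[S_1]$, where $S_1,\dots,S_K$ represent independent draws from $P$. A *meshing rule* is a Markov kernel assigning to each element of $\mathcal C$ a random mesh with at most $M$ faces. Applying it independently to the sample gives $F_1,\dots,F_K$ and the estimate
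$$\widehat\mu_K=\frac1K\sum_{k=1}^KF_k .$$
We do not assume that variations or discretization errors are Gaussian, or that these errors are centered.

**Theorem 3** (Optimal rate of the empirical template)**.** *There are $c,C>0$, depending on $\mathcal C$, $\mathcal D$ and $s$, such that for all $K,M\ge1$,*
$$c\big(K^{-1/2}+M^{-(s-1/2)}\big)\le\inf_{\text{rules}}\ \sup_P\ \|\widehat\mu_K-\mu\|_{V^*_{\mathcal E}}\le C\big(K^{-1/2}+M^{-(s-1/2)}\big).$$

*Proof.* The cubes and partition of unity of Step 1 remain valid for nearby embeddings, with $f$ depending continuously on the embedding. The later constants involve only finitely many derivatives of $f$ and $\chi$. By compactness, Theorem 1(b) holds uniformly on $\mathcal C$. Its construction is explicit and Borel, so it defines a meshing rule. For $\|w\|_V\le1$, this rule gives
$$|\mathbb EF_1(w)-\mu(w)|\le CM^{-(s-1/2)},\qquad \mathbb E[F_1(w)^2]\le C.$$
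The bias–variance decomposition yields the upper bound.

If $P$ is a point mass, Theorem 1(a) bounds the bias of any rule from below by $cM^{-(s-1/2)}$. Next, take two different surfaces of $\mathcal C$ and a field $w$ on which their representatives differ. Consider their two mixtures with weights $\frac12\pm\frac1{8\sqrt K}$. The corresponding values of $\mu(w)$ differ by $cK^{-1/2}$. By Pinsker's inequality, the two sample laws are at total variation distance at most $1/2$. The two-point method [13, Chapter 2] then gives a worst-case error of at least $cK^{-1/2}$ for any randomized function of the sample. □

The estimate of [5] is the orthogonal projection of $\widehat\mu_K$ on a finite-dimensional space. It obeys the same upper bound plus $\|\mu-\mu^N\|_{V^*}$, where $\mu^N$ is the projection of $\mu$.

By Theorem 3, of order $K^{1/(2s-1)}$ faces per surface are necessary and sufficient for $\widehat\mu_K$ to reach the rate $K^{-1/2}$ uniformly over populations. Convex polyhedra inscribed in spheres need at least of order $K^{1/2}$ faces.

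## 4. Discussion

For Sobolev test fields and smooth closed surfaces, we found the exact order of the best discretization error in the norm of [5]. The lower bound applies to the bias. In particular, for a population reduced to one such surface, no random mesh with finite expected size has a centered error.

The upper bounds rely on cancellation between overlapping faces. The meshes we construct are not embedded and do not satisfy the closeness condition in Assumption 1 of [5]. They should be viewed as compressed representations of currents rather than as outputs of an imaging device. We have not estimated the constants, and our rates do not cover the Gaussian kernel.

Two exponents remain undetermined. For deterministic unweighted meshes of unrestricted area, Theorem 1 places the optimal exponent in $[s-1,\,s-1/2]$. Under a sufficiently large fixed area bound, Theorem 2 places it in $[(2s-1)/3,\,(2s+1)/3]$.

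## Appendix A: Proof of supporting propositions

*Proof of Proposition 1.* Rescale to $I'=[0,1]$. Splitting $b$ into $\lceil\Lambda\rceil$ equal summands, we may assume $\alpha\le1$. Write $b=\int1_{[y,1]}\,d\pi(y)$, where $\pi=b(0)\delta_0+b'(y)\,dy$ has total variation at most $\alpha$. Draw $y$ from the subprobability $|\pi|$, and let $B_0=\pm1_{[y,1]}$ with the sign of $\pi$ at $y$. With the remaining probability, let $B_0=0$. Then $\mathbb EB_0=b$, and the expected length is at most $\alpha$.

We correct the moments one at a time. Suppose $B_q$ has mean $b$, boundedly many terms, expected total length at most $C\alpha$, and the same moments as $b$ in degrees below $q$. Then $X=\int(b-B_q)v^q\,dv$ is bounded and centered, and $\mathbb E|X|\le C\alpha$.

Put $h=1/(q+1)$ and $Y=X/(n_q\,q!\,h^q)$, where the constant integer $n_q$ is large enough that $|Y|\le h$. View $[0,h)$ as a circle. Let $Z$ be $\operatorname{sign}(Y)$ times the indicator of an arc of length $|Y|$ with a uniform independent starting point. Then $\int Z=Y$ and $\mathbb E[Z\mid Y]=(Y/h)1_{[0,h)}$, so $\mathbb EZ=0$. Set
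$$B_{q+1}=B_q+n_q\sum_{i=0}^q(-1)^{q-i}\binom qiZ(\cdot-ih).$$
The added term is supported in $[0,1]$, is centered, and has total length at most $C|X|$. As a finite difference of order $q$, it annihilates polynomials of degree below $q$. Its moment of degree $q$ is $n_q\,q!\,h^qY=X$. This completes the induction, and we take $B=B_{r+2}$. The $L^2$ bound follows from the length bound and $|B|\le C$.

For $\bar B$, use $r+2$ equal steps. A polynomial of degree at most $r+1$ with zero mean on each step has $r+2$ zeros, so it vanishes. The moment equations therefore have a unique solution. The map $b\mapsto\bar B$ is linear, bounded in the supremum norm, and fixes constants, which gives the estimate. □

*Proof of Proposition 2.* By density, assume $\varphi$ smooth. For a face $\Gamma$ of $\mathbb I^d$ of any dimension, let $P_\Gamma\psi$ be the image under $L$ of $\psi$ times Lebesgue measure on $\Gamma$. For a vertex, this is a point mass at a vertex value. Otherwise, choose a coordinate $i$ parallel to $\Gamma$, and let $\Gamma^0,\Gamma^1$ be the facets of $\Gamma$ where $X_i=0$ and $X_i=1$. Fubini's theorem and integration by parts give
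$$\|P_\Gamma\psi\|_{L^2}\le|\xi_i|^{-1/2}\|\psi\|_{L^2(\Gamma)},\qquad \xi_i(P_\Gamma\psi)'=P_\Gamma(\partial_i\psi)+P_{\Gamma^0}\psi-P_{\Gamma^1}\psi .$$
By induction, away from the vertex values, $\Phi^{(p)}$ is a combination of at most $3^p$ terms $P_\Gamma(\partial^\beta\varphi)$. The coefficients have modulus at most $2^p$, and $\dim\Gamma\ge1$ and $|\beta|+\operatorname{codim}\Gamma=p$. Repeated use of the trace inequality gives $\|\partial^\beta\varphi\|_{L^2(\Gamma)}\le C\|\varphi\|_{H^p}$, which proves the first claim. For $p=r+2$, every term has $|\beta|\ge r$, which proves the second. □

*Proof of Proposition 3.* Multiply $g$ by a cutoff equal to $1$ on $\mathbb I^d$, and expand $g(X)e^{-\mathrm i(X_1+\dots+X_d)/2}$ in a Fourier series of period $2\pi$. On $\mathbb I^d$ this gives
$$g=\sum_{\xi\in(\mathbb Z+1/2)^d}\operatorname{Re}\big(c_\xi e^{\mathrm i\xi\cdot X}\big),$$
with rapidly decreasing coefficients. Cut each profile along the intervals $[l,l+1)$, $|l|\le d|\xi|+1$. We obtain ridge atoms indexed by $\nu=(\xi,l)$, of amplitude $\alpha_\nu\le C_n[\nu]^{-n}$, where $[\nu]=1+|\xi|+|l|$.

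Let $g_m$ be the sum of the atoms with $[\nu]\le m^{1/4}$. There are at most $Cm$ of them, and $|g-g_m|\le C_nm^{-n}$. Round them independently with $m_\nu=\lceil m[\nu]^{-5}\rceil$ steps. The sum $G$ has size $Cm$ and mean $g_m$.

By (1), Proposition 2 and interpolation, $\|R\varphi\|_{L^2(I)}\le Cm_\nu^{-\tau}\|\varphi\|_{H^\tau}$. Moreover, $R\varphi=0$ for polynomials of degree less than $r$. The error bounds follow by summing (1) and (2) over $\nu$, since the decay of $\alpha_\nu$ absorbs all powers of $[\nu]$. Weighted roundings give $\bar G$ in the same way. Finally, the preimage under $L$ of an interval of length $h$ has volume at most $2h$. The expected total volume is thus at most $C\sum_\nu\alpha_\nu\le C$. □

*Proof of Proposition 4.* Let $(n',n_3)$ be the unit normal of the plane. The signed distance from $(x,f(x))$ to the plane is $g(x)=n'\cdot x+n_3f(x)-\text{const}$. If $|n'|\ge1/2$, the derivative of $g$ in the direction $n'/|n'|$ is at least $1/4$, and Fubini's theorem gives the bound.

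Otherwise $|n_3|\ge1/2$ and, up to a change of sign, $\nabla^2g\ge(\kappa/2)\mathrm{Id}$. In polar coordinates $(\varrho,\vartheta)$ centered at a minimizer of $g$ on $U$, we have $\partial_\varrho g\ge\kappa\varrho/2$. On each ray, $\int_{\{|g|\le h\}}\varrho\,d\varrho\le4h/\kappa$. The area is thus at most $8\pi h/\kappa$.

A vertical line projects to a point. Along any other line, $z-f(x)$ has second derivative at least $\kappa$ with respect to horizontal arc length. On each side of its minimizer, it stays in $[-h,h]$ on an interval of length at most $2\sqrt{h/\kappa}$. □
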